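# (Machine) Learning Bands by Counting Subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Why are roughly $(d+\ln(1/\delta))/\epsilon$ random draws enough to learn the tightest band around a $d$-dimensional parameter region? Montiel Olea and Nesbit (2020) show that the required number lies between $\max\{(1-\epsilon)\ln(1/\delta),(3/16)d\}/\epsilon$ and $\min\{2d\ln(2d/\delta),\exp(1)(2d+\ln(1/\delta))\}/\epsilon$, the lower bound holding under regularity conditions. This paper gives a short, self-contained proof of their whole theorem. Markov's inequality, applied once to a count of subsamples, shows that $M$ draws fail with probability at most $2^{2d-1}(1-\epsilon/2)^M$. Both terms of the upper bound follow, in every dimension and for every distribution on the region, with or without atoms. A second application of Markov's inequality gives the dimension-dependent lower bound, with $7/16$ in place of $3/16$. (JEL-Classification: C1, C32)

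## 1 Introduction

Identified sets, confidence sets and credible sets are often too complicated to display. Researchers therefore draw points from them at random and plot the range of the draws in each coordinate. The result is a *band*, that is, a product of intervals.

Montiel Olea and Nesbit (2020) (henceforth MON) ask how many draws make such a band reliable. Their main result, Theorem 3, bounds the number needed for the band to have misclassification error below $\epsilon$ with probability at least $1-\delta$. The two terms of their upper bound have separate proofs. The first takes a union bound over $2d$ slabs, following Blumer et al. (1989). The second follows Auer, Long and Srinivasan (1998). It bounds a high moment of the error, permutes an enlarged sample, and constructs an injection into integer sequences with a fixed sum. This paper replaces both proofs with the computation of one expectation.

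**The argument:** From each subset of the $M$ draws we build a region of probability at most $1-\epsilon$. We then count the subsets whose region contains all the remaining draws. By the binomial theorem, the expected count is at most $(2-\epsilon)^M$. If the reported band is inaccurate, then every subset containing $2d-1$ particular draws is counted, so the count is at least $2^{M-2d+1}$. The ratio of these two numbers bounds the probability of failure.

**Relation to earlier work:** Testing a subsample against the remaining draws is the sample compression idea of Littlestone and Warmuth (1986). Averaging over subsamples that retain a few defining points is familiar from Clarkson and Shor (1989). The two closest arguments we know concern algorithms whose output is determined by $k$ draws and is unchanged when other draws are deleted. For bands, $k=2d$.

Bousquet et al. (2020) divide the sample into $2k$ blocks and take a union bound over all choices of $k$ blocks. Their sufficient sample size is $2k+2(k\ln 4+\ln(1/\delta))/\epsilon$. Because $2\ln 4>\exp(1)$, this does not give MON's theorem.

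Berger (2025, Theorem 2) bounds the probability of failure by
$$
\min_{k\le n\le M}\binom Mk\binom nk^{-1}(1-\epsilon)^{M-n}.
$$
His proof first enlarges the problem so that the $k$ defining draws are unique, and then uses exchangeability to compare samples of sizes $n$ and $M$. An explicit sample size still requires choosing $n$ and estimating the binomial coefficients. The bound is strong enough for MON's upper bound when $d\ge2$, but not when $d=1$.[1] Paccagnan and Tirlea (2026) give a related counting proof, with a separate step for distributions that have atoms.

Our proof makes two changes to these arguments. First, it sums over *all* subsamples. This removes the blocks, the uniqueness reduction, the exchangeability step and the choice of $n$. Second, it lets one endpoint of the band slide to a quantile, a device that Blumer et al. (1989) apply to every endpoint. This lowers the number of defining draws from $2d$ to $2d-1$, which is what allows one inequality to deliver both of MON's terms in all dimensions.

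The contribution is the proof. The inequality it produces can also be deduced from sharper known results, whose proofs are longer.[2]

**Outline:** Section 2 states the theorem. Section 3 evaluates it in MON's examples. Section 4 closes the paper. The complete proof is in Appendix A.

[1] For $k=2$ and $M\epsilon=2$, the minimum is attained at $n=M$ and equals one. MON's theorem bounds the probability of failure by $2/\exp(1)$ in this case.

[2] The theory of tolerance regions (Wald (1943); Tukey (1947, 1948)) and scenario optimization (Campi and Garatti (2008)) bound the probability of failure by $\Pr(\mathrm{Binomial}(M,\epsilon)\le 2d-1)$. A Chernoff bound then gives our inequality. Both approaches derive an exact Beta law in a nondegenerate case and need a further argument for ties. See Calafiore (2026) for recent binomial bounds for more general algorithms.

## 2 Theory

Let $S$ be a measurable subset of a parameter space $\Theta\subseteq\mathbb R^p$, and let $\lambda=(\lambda_1,\dots,\lambda_d):\Theta\to\mathbb R^d$ be measurable. We do not require $\lambda$ to be injective or the parameter region $\lambda(S)$ to be bounded. The target is the band
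$$
[\lambda(S)]\equiv\prod_{j=1}^d\Big[\inf_{\theta\in S}\lambda_j(\theta),\ \sup_{\theta\in S}\lambda_j(\theta)\Big].
$$

### 2.1 Learning $[\lambda(S)]$ from the inside

Write $\mathcal P(S)$ for the distributions on $\Theta$ with $P(S)=1$. Let $\theta_1,\dots,\theta_M$ be i.i.d. draws from some $P\in\mathcal P(S)$. Set $X_m\equiv\lambda(\theta_m)$, and let $\mu$ be the distribution of $X_m$. We use $\Pr$ and $\mathbb E$ for probabilities and expectations over the sample.

Almost surely all draws lie in $S$, so MON's algorithm reports
$$
[\widehat\lambda_M]\equiv\prod_{j=1}^d\Big[\min_{m\le M}X_{m,j},\ \max_{m\le M}X_{m,j}\Big].
$$
Its misclassification error is
$$
\mathcal L_M\equiv P\Big(\mathbf 1\{\lambda(\theta)\in[\lambda(S)]\}\ne\mathbf 1\{\lambda(\theta)\in[\widehat\lambda_M]\}\Big)=1-\mu\big([\widehat\lambda_M]\big),\tag{1}
$$
where the last equality holds because the first indicator is almost surely one.

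**Definition 1** (Sample complexity). *Fix $\epsilon,\delta\in(0,1)$. We say that $M$ draws* suffice *if $\Pr(\mathcal L_M<\epsilon)\ge1-\delta$ for every $P\in\mathcal P(S)$. The sample complexity $m^*(\epsilon,\delta)$ is the least positive integer such that $M$ draws suffice for all $M\ge m^*(\epsilon,\delta)$. The algorithm* learns $[\lambda(S)]$ from the inside *if $m^*(\epsilon,\delta)$ is finite for all $\epsilon,\delta$.*

### 2.2 Bounds on the number of draws

One of the lower bounds uses the following condition. It is MON's Assumption 3 without its third clause, which we do not need.

**Assumption 1.** *There are $2d$ distinct points $\underline\theta_1,\overline\theta_1,\dots,\underline\theta_d,\overline\theta_d$ in $S$ such that, for each $j$:*

1. *$\underline\theta_j$ minimizes and $\overline\theta_j$ maximizes $\lambda_j$ over $S$;*
2. *neither point minimizes or maximizes $\lambda_{j'}$ over $S$ for any $j'\ne j$.*

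**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$.*

*i) For every $P\in\mathcal P(S)$ and every $M\ge1$,*
$$
\Pr(\mathcal L_M\ge\epsilon)\le2^{2d-1}(1-\epsilon/2)^M.\tag{2}
$$
*Hence the algorithm learns $[\lambda(S)]$ from the inside, for any shape of $\lambda(S)$, and $M$ draws suffice whenever $M\ge2\ln(2^{2d-1}/\delta)/\epsilon$. In particular, they suffice whenever*
$$
M\ge\min\{2d\ln(2d/\delta),\ \exp(1)(2d+\ln(1/\delta))\}/\epsilon.\tag{3}
$$

*ii) If $\lambda(S)$ has at least two points, then $m^*(\epsilon,\delta)\ge(1-\epsilon)\ln(1/\delta)/\epsilon$.*

*iii) If, in addition, Assumption 1 holds and $\epsilon\le1/2$, then $m^*(\epsilon,\delta)\ge(1-\delta)d/(2\epsilon)$. In particular, for $\epsilon,\delta\le1/8$,*
$$
m^*(\epsilon,\delta)\ge(7/16)d/\epsilon>(3/16)d/\epsilon.
$$

*Proof.* See Appendix A. □

Theorem 1 contains every assertion of MON's Theorem 3.[3] Its proof invokes no result from the papers cited above.

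[3] As in MON's proof, the upper bound means that every integer $M$ satisfying (3) suffices. Thus $m^*$ is at most the right side of (3), rounded up. The rounding cannot be dropped. For $\lambda(S)=[0,1]$ and $\epsilon=\delta=0.9$, the right side is below 2, yet a single draw always fails when $\mu$ is uniform.

## 3 Application to SVARs

The shorter proof also gives smaller sample sizes in MON's structural vector autoregressions (SVARs), where $d$ is the number of impulse response coefficients.

| $d$ | $\epsilon=\delta$ | Sufficient draws from (3) | Sufficient draws from $2\ln(2^{2d-1}/\delta)/\epsilon$ |
|---|---|---|---|
| 17 | 0.1 | 987 | 504 |
| 25 | 0.01 | 14,844 | 7,714 |

Table 1: Number of draws from inside the parameter region.

Their Wald ellipse example has $d=17$ and 1,360 draws from the inside. By (3), these draws support $\epsilon=\delta=0.0732$. By (2), they support $\epsilon=\delta=0.0385$.

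## 4 Conclusion

An inaccurate band is detected by a fraction at least $2^{-(2d-1)}$ of all subsamples. A random subsample, however, has probability at most $(1-\epsilon/2)^M$ of signaling an inaccurate band. Comparing these two numbers proves both of MON's upper bounds at once. The lower bounds only require observing that the band cannot cover a rare extreme point until that point has been drawn.

## A Appendix A: Proof of Theorem 1

### A.1 Proof of upper bound

*Proof of i).* For a nonempty $K\subseteq\{1,\dots,M\}$ and $t\in\mathbb R$, take the tightest band around the draws in $K$ and move its first upper endpoint to $t$:
$$
B_K(t)\equiv\Big[\min_{m\in K}X_{m,1},\ t\Big]\times\prod_{j=2}^d\Big[\min_{m\in K}X_{m,j},\ \max_{m\in K}X_{m,j}\Big].
$$
Here $[a,t]$ is empty if $t<a$. Let $G_K$ be the union of those bands $B_K(t)$ whose $\mu$-probability is at most $1-\epsilon$. The bands increase with $t$, so continuity from below gives $\mu(G_K)\le1-\epsilon$.[4] Define
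$$
Z\equiv\#\{K\ne\varnothing\mid X_m\in G_K\text{ for all }m\notin K\}.
$$

**The count is small on average:** The set $G_K$ depends only on the draws in $K$, and the other $M-|K|$ draws are independent of these. Therefore
$$
\mathbb E[Z]\le\sum_{K\subseteq\{1,\dots,M\}}(1-\epsilon)^{M-|K|}=(2-\epsilon)^M.
$$

**The count is large when the algorithm fails:** Suppose $\mathcal L_M\ge\epsilon$, so that $\mu([\widehat\lambda_M])\le1-\epsilon$ by (1). For each of the $2d-1$ endpoints of $[\widehat\lambda_M]$ other than the first upper one, choose the index of a draw that attains it. If $K$ contains the chosen indices, then
$$
[\widehat\lambda_M]=B_K\Big(\max_{m\le M}X_{m,1}\Big)\subseteq G_K,
$$
so $G_K$ contains every draw. At most $2d-1$ indices were chosen, and hence $Z\ge2^{M-(2d-1)}$.

**Learning guarantee:** By Markov's inequality,
$$
\Pr(\mathcal L_M\ge\epsilon)\le\frac{(2-\epsilon)^M}{2^{M-(2d-1)}}=2^{2d-1}(1-\epsilon/2)^M\le2^{2d-1}\exp(-M\epsilon/2).
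$$
This proves (2). The right side is at most $\delta$ as soon as
$$
M\epsilon\ge2\ln(2^{2d-1})+2\ln(1/\delta).
$$
This threshold is at most $2d\ln(2d/\delta)$, because $2^{2d-1}\le(2d)^d$ (equality holds for $d=1$, and $2d\ge4$ otherwise). It is also at most $\exp(1)(2d+\ln(1/\delta))$, because $\ln2<1$ and $2<\exp(1)$. Thus (3) suffices. □

**Remark:** The same proof allows weights. For $q\in(0,1)$, count $K$ with weight $(1-q)^{|K|}q^{M-|K|}$. Then $\mathbb E[Z]\le(1-q\epsilon)^M$, while failure implies $Z\ge(1-q)^{2d-1}$. Taking $q=1-\exp(-1)$ shows that $1.582\,(2d-1+\ln(1/\delta))/\epsilon$ draws suffice. This recovers the sample size that Alamo, Tempo and Luque (2010) derive from the binomial tail in footnote 2.

[4] The union can be taken along a nondecreasing sequence of values of $t$. Also, $x\in G_K$ if and only if $x\in B_K(x_1)$ and $\mu(B_K(x_1))\le1-\epsilon$. Membership in $G_K$ is therefore jointly measurable in $x$ and the draws.

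### A.2 Proof of lower bound

**First term:** $(1-\epsilon)\ln(1/\delta)/\epsilon$

This is the two-point argument of Blumer et al. (1989), also used by MON. We include it for completeness.

*Proof of ii).* Take two points of $S$ with different images, and give them probabilities $1-\epsilon$ and $\epsilon$. With probability $(1-\epsilon)^M$ only the first is drawn, and then $\mathcal L_M=\epsilon$. If $M$ draws suffice, we must have $(1-\epsilon)^M\le\delta$. Consequently,
$$
\ln(1/\delta)\le M\ln\Big(1+\frac\epsilon{1-\epsilon}\Big)\le\frac{M\epsilon}{1-\epsilon}.\qquad\square
$$

**Second term:** $(1-\delta)d/(2\epsilon)$

Like MON, we follow Ehrenfeucht et al. (1989) in spreading a small mass over many points. We then count the draws that hit these points, which avoids computing the expected error.

*Proof of iii).* No $\lambda_j$ is constant on $S$. For $d=1$ this holds because $\lambda(S)$ has two points, and for $d\ge2$ it follows from clause 2 of Assumption 1. Hence, among the $2d$ points of that assumption, $\underline\theta_j$ is the only minimizer of $\lambda_j$ and $\overline\theta_j$ is the only maximizer. When $P$ is supported on these points, any of them that is not drawn therefore has its image outside $[\widehat\lambda_M]$.

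Call $2d-1$ of the points *rare* and give each of them probability $\epsilon/d$. Put the remaining mass, which is positive since $\epsilon\le1/2$, on the last point. Let $N$ be the number of draws that land on rare points, so that $\mathbb E[N]\le2M\epsilon$.

If $\mathcal L_M<\epsilon$, then at most $d-1$ rare points were missed, and so $N\ge d$. Thus, if $M$ draws suffice, Markov's inequality gives
$$
1-\delta\le\Pr(\mathcal L_M<\epsilon)\le\Pr(N\ge d)\le\frac{2M\epsilon}{d}.
$$
It follows that $M\ge(1-\delta)d/(2\epsilon)$, which is at least $(7/16)d/\epsilon$ when $\delta\le1/8$. □
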